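# The Minimax Cost of a Private Profile Update in Implicit Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Implicit matrix factorization alternates between weighted ridge regressions in which unobserved entries have weight $\alpha\in[0,1]$. The DPIMF method of Ran et al. privatizes one such update and bounds its excess loss. We determine how far those bounds can be improved. Suppose the user profiles are public and lie in $[-c,c]^d$, there are $m$ items, and each user's whole row is protected by pure $\varepsilon$-differential privacy with $\varepsilon\le1$. Let $\lambda$ be the regularization parameter and $\kappa=c^2d/\lambda$. In the worst case over the number of users and their profiles, the optimal excess loss per item is**

$$\Theta\!\left(\frac{m\min\{d,\kappa\}+(1-\alpha)^2\,\kappa\,\big(m+\min\{d,\ln(1/\alpha)\}\big)}{\varepsilon}\right),$$

**with absolute constants. Protecting single entries corresponds to $m=1$. In that case, for fixed $c$, $\lambda$ and $\alpha>0$, the optimum is linear in $d$, whereas the DPIMF bounds grow as $d^3$, or as $d^{3/2}$ when $\alpha=1$. Our mechanism for general $\alpha$ is not computationally efficient.**

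## I. Introduction

Many recommender systems learn from clicks and purchases. Implicit matrix factorization (IMF) treats these events as positive labels and all other user-item pairs as zeros with a smaller weight $\alpha$ [2]. When several parties train a model together, they exchange the fitted profiles, which can reveal what individual users did.

Ran et al. [1] address this with DPIMF, which fixes the user profiles and releases the item profiles under differential privacy (DP). Their *complementary loss* scales the sensitivity of the quadratic term by $1-\alpha$, and their best guarantee is obtained at $\alpha=1$. They give no lower bound. It is therefore unclear which parts of their guarantees are forced by privacy, and what it costs to choose $\alpha<1$.

A sharp answer faces two difficulties. First, users contribute to a gradient with very different magnitudes, so calibrating to the largest contribution loses a polynomial factor. Second, for $\alpha<1$ the Hessian is private and can be ill-conditioned, and an iterative solver spends privacy at every step. The closest general guarantees for public features [3] depend on both the largest gradient and the condition number.

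We resolve both difficulties. Our results concern one update with public user profiles, which is the setting of the utility analysis in [1].

1) We prove a lower bound for all pure DP mechanisms, with explicit dependence on $\alpha$, $\lambda$, $c$, $d$, $m$ and $\varepsilon\le1$.
2) We match it up to an absolute constant throughout this range, using a mechanism with unrestricted computation.
3) We develop two tools for the upper bound. One releases a vector sum with error governed by the individual squared norms. The other solves the private normal equations at a privacy cost independent of their condition number.
4) For $\alpha=1$, we give a simple log-concave mechanism with excess loss at most $4md/\varepsilon$ per item.

Section II states the problem. Sections III and IV describe the mechanisms, and Section V gives the matching bounds. Section VI compares them with DPIMF. Section VII reviews earlier work, and Section VIII concludes.

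## II. Preliminaries and Problem Formulation

### A. Implicit Matrix Factorization

There are $n$ users with public profiles $p_u\in[-c,c]^d$, which form the columns of $P$. The private data are $Y=(y_{ui})\in\{0,1\}^{n\times m}$. Put $w_{ui}=\alpha+(1-\alpha)y_{ui}$. The complementary loss of item $i$ [1, Eq. (15)] is

$$L_i(q)=\sum_u w_{ui}\big[(p_u^Tq-y_{ui})^2+\lambda\|q\|^2\big].$$

Define

$$\kappa=c^2d/\lambda,\qquad \bar\kappa=\min\{1,\kappa\},\qquad h=\min\{d,\ln(1/\alpha)\},$$

with $h=d$ when $\alpha=0$. The substitution $p_u\to p_u/\sqrt\lambda$, $q\to\sqrt\lambda\,q$ lets us assume, except in Section VI, that $\lambda=1$. Then $\|p_u\|^2\le c^2d=\kappa$. Write $\|v\|_A^2=v^TAv$ and

$$W_i=\sum_uw_{ui},\quad G_i=\sum_uw_{ui}p_up_u^T,\quad H_i=G_i+W_iI,\quad g_i=\sum_uy_{ui}p_u.$$

The minimizer $q_i^*$ satisfies $H_iq_i^*=g_i$, and we take $q_i^*=0$ if $W_i=0$. The excess loss of $q$ is $\|q-q_i^*\|_{H_i}^2$. Moreover,

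$$W_i\|q_i^*\|^2\le\|q_i^*\|_{H_i}^2\le\bar\kappa W_i.\tag{1}$$

Indeed, the middle term equals $L_i(0)-L_i(q_i^*)\le W_i$, and for $W_i>0$ it is also at most $\|g_i\|^2/W_i\le\kappa W_i$.

### B. Differential Privacy

*Definition 1 ([4]):* A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(Y)\in O]\le e^\varepsilon\Pr[\mathcal M(Y')\in O]$ for every event $O$ whenever $Y$ and $Y'$ differ in one row. It is *entry-level* $\varepsilon$-DP if this is required only when they differ in one entry.

We call $\varepsilon$ the *cost* of the mechanism. Costs add under adaptive composition. The exponential mechanism [5] samples proportionally to $\pi(z)e^{-\beta S(z)}$ for a public measure $\pi$. If a change of input moves the score $S$ by at most $\Delta$, it moves each log-probability by at most $2\beta\Delta$.

### C. Problem Formulation

For $d,m\ge1$, $c,\lambda>0$, $\alpha\in[0,1]$ and $\varepsilon\in(0,1]$, define

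$$\mathcal R=\sup_{n,P}\ \inf_{\mathcal M}\ \max_Y\ \mathbb E\,\frac1m\sum_i\big[L_i(q_i)-L_i(q_i^*)\big].$$

The infimum is over $\varepsilon$-DP mechanisms that know $P$ and output $(q_1,\dots,q_m)$. We will show that $\mathcal R$ has the order of

$$\mathcal B=\frac{m\min\{d,\kappa\}+(1-\alpha)^2\kappa(m+h)}{\varepsilon}.\tag{2}$$

The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide only absolute constants.

## III. A Strawman Solution for Unit Weight

When $\alpha=1$, every item has the public Hessian $\bar H=PP^T+nI$. The matrix $F=\bar H^{-1/2}P$ has operator norm at most one. For an item with data column $y$, the excess loss of $q=\bar H^{-1/2}z$ is $\|z-Fy\|^2$. We use a smoothed inverse-sensitivity score [6],

$$s(y,z)=\min_{x\in[0,1]^n}\ \|y-x\|_1+\|z-Fx\|^2.$$

For each item, sample $z$ with density proportional to $e^{-\varepsilon s(y,z)/(2m)}$ and return $\bar H^{-1/2}z$.

*Theorem 1:* For $\alpha=1$, this mechanism is $\varepsilon$-DP, its density is log-concave, and every item has expected excess loss at most $4md/\varepsilon$.

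*Proof:* One row changes $s$ by at most one, so each item costs $\varepsilon/m$. Since $\|F(y-x)\|^2\le\|y-x\|_1$, we have $\|z-Fy\|^2\le2s(y,z)$. The function $V(z)=\varepsilon s(y,z)/(2m)$ is convex, grows quadratically and vanishes at $Fy$. Convexity and integration by parts give $\mathbb EV\le\mathbb E\langle\nabla V(z),z-Fy\rangle=d$. ■

**Remark.** The argument needs a public Hessian. For $\alpha<1$, Theorem 6 shows that no bound independent of $\kappa$ is possible.

## IV. The Full-fledged Mechanism

### A. Overview

We estimate $W_i$ and $g_i$, and then solve the normal equations using private products $G_iv$. The matrices $G_i$ are never released. Section IV-B makes the error of a product depend on $v^TG_iv$. Section IV-C arranges the products so that their costs form a geometric series.

### B. Importance Sampling of Residuals

Let $a_1,\dots,a_N$ be public nonzero vectors, called *atoms*, and let $x\in[0,B]^N$ be private. We build an estimate of $\sum_kx_ka_k$ in stages. Each stage may leave part of $x$ unexplained, at a price that rises from stage to stage. In the analysis, the next stage is compared with an unbiased importance sample of this residual, as in Maurey's method [7]. Unbiasedness makes the errors of different stages add in squares.

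Fix $\Lambda\ge1$ and $\eta=\varepsilon/80$. Atom $k$ is *active* at stage $j\in\mathbb Z$ if $j\ge j_k:=\lceil\log_2\|a_k\|\rceil$. Set $\beta_j=\eta^2/(\Lambda4^j)$ and, for active atoms,

$$\omega_{kj}=\frac{\Lambda2^{j-j_k}}{\eta},\quad \ell_{kj}=\Lambda+2(j-j_k),\quad \tau_{kj}=\frac{2\ell_{kj}2^{j+j_k}}{\eta},\quad\theta_{kj}=\min\Big\{1,\frac B{\omega_{kj}}\Big\}.$$

Let $\pi_{kj}$ be the distribution on $\mathbb Z$ with weight $1$ at zero and weight $\theta_{kj}e^{-\ell_{kj}|t|}$ at $t\ne0$. Define

$$S_j(x,z)=\min_{x'\in[0,B]^N}\Big\|\sum_{k:j_k\le j}x'_ka_k-z\Big\|^2+\sum_{k:j_k\le j}\tau_{k,j+1}|x_k-x'_k|.\tag{3}$$

Start at $j_{\min}=\min_kj_k$ with $z_{j_{\min}-1}=0$. At stage $j$, draw an integer $\zeta_k$ for each active atom, with joint probability proportional to

$$e^{-\beta_jS_j(x,z_j)}\prod_k\pi_{kj}(\zeta_k),\qquad\text{where } z_j=z_{j-1}+\sum_k\omega_{kj}\zeta_ka_k.$$

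Return $z_J$, where $J\ge\max_kj_k$ is a fixed stage with $\tau_{k,J+1}\ge BN\|a_k\|^2$ for all $k$.

*Theorem 2:* For every $\varepsilon>0$, the output probabilities on inputs $x$ and $\tilde x$ are within a factor $e^{\varepsilon\|x-\tilde x\|_1}$ of each other, and

$$\mathbb E\Big\|z_J-\sum_kx_ka_k\Big\|^2\lesssim\frac\Lambda\varepsilon\sum_k\|a_k\|^2\big(x_k+e^{-\Lambda}\min\{B,1/\varepsilon\}\big).$$

*Corollary 1:* Let $\phi_u\in\mathbb R^d$ and $t_u\in\mathbb R^m$ be public, and let $\varepsilon'>0$. The matrix with columns $\sum_uy_{ui}t_{ui}\phi_u$ has an $\varepsilon'$-DP estimate with mean squared Frobenius error at most

$$\frac{C_0(m+h)}{\varepsilon'}\Big(\sum_{u,i}w_{ui}t_{ui}^2\|\phi_u\|^2+\frac{\Gamma^2}{\varepsilon'}\Big).$$

Here $C_0\ge1$ is absolute, $\Gamma=0$ if $\alpha\ge e^{-d}$, and $\Gamma=\max_u\|\phi_u\|\|t_u\|$ otherwise.

The proofs are in Appendices A and B.

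### C. Recursive Preconditioning

Fix public numbers $\hat W_i\in[0,n]$. Let $A_\mu$ be block diagonal with blocks $A_{\mu,i}=G_i+(\hat W_i+\mu)I$. For $v=(v_1,\dots,v_m)$ and $\mu>0$, write

$$\|v\|_\mu=\|v\|_{A_\mu},\qquad [v]_\mu^2=\sum_i\frac{\mu}{\hat W_i+\mu}\|v_i\|_{A_{\mu,i}}^2\le\|v\|_\mu^2.$$

Set $\sigma=2C_0(m+h)(1-\alpha)^2(1+\kappa)$. In this subsection $\alpha<1$.

*Lemma 1:* Given a public $v$, $\mu>0$ and $\delta\in(0,1]$, one can release $A_\mu v+e$ at cost $\sigma/(\delta^2\mu)$, with $\mathbb E\|A_\mu^{-1}e\|_\mu^2\le\delta^2[v]_\mu^2$.

Two mutually recursive procedures use these products to approximate $A_\mu^{-1}b$. Let $K$ be a sufficiently large absolute constant and $\rho=1-K^{-1/2}$.

**Refine$(v,b,\mu,\delta)$**: Obtain $A_\mu v+e$ from Lemma 1. Return $v+\mathrm{Solve}(b-A_\mu v-e,\ \mu)$.

**Solve$(b,\mu)$**: If $\mu\ge8n(1+\kappa)$, return $b/\mu$. Otherwise set $v^{-1}=v^0=0$, perform the following for $t=0,\dots,\lceil2\sqrt K\ln K\rceil-1$, and return the last iterate.

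1. Starting from zero, apply $\mathrm{Refine}(\cdot,\ b+(K-1)\mu v^t,\ K\mu,\ K^{-3})$ a total of $\lceil\log_4(2K^3)\rceil$ times. Call the result $\tilde u^t$.
2. Set $v^{t+1}=(1+\rho^2)\tilde u^t-\rho^2v^{t-1}$.

The outer loop is an inexact second-order Richardson iteration [8], and the recursion follows multilevel linear solvers [9], [10]. Multiplying $\mu$ by $K$ makes each product $K$ times cheaper in privacy. Acceleration needs only $O(\sqrt K\ln^2K)$ calls at that level, so the costs of successive levels decrease geometrically.

*Theorem 3:* There is an absolute $C_1$ such that, for all public $b$ and $\mu>0$, $\mathrm{Solve}(b,\mu)$ costs at most $C_1\sigma/\mu$ and returns $v$ with

$$\mathbb E\|v-A_\mu^{-1}b\|_\mu^2\le\tfrac1{64}\|A_\mu^{-1}b\|_\mu^2.$$

Lemma 1 and Theorem 3 are proved in Appendix C.

### D. Implementation of the Full-fledged Mechanism

**Algorithm 1: Private item profile update**

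1. Draw $\xi\in\mathbb R^m$ with density proportional to $e^{-\varepsilon\|\xi\|_\infty/3}$, as in [11]. Set $\hat W_i=\alpha n+(1-\alpha)\operatorname{clip}_{[0,n]}(\sum_uy_{ui}+\xi_i)$.
2. Set $\mu_0=6(C_1+81)\sigma/\varepsilon$, $\mu_j=2^j\mu_0$ and $D_i=\hat W_i+\mu_0$.
3. Compute $\hat g$ by Corollary 1 with budget $\varepsilon/3$, as follows.
   - If $\alpha<1/2$, use $\phi_u=p_u$ and $t_{ui}=D_i^{-1/2}$, and multiply column $i$ by $D_i^{1/2}$.
   - If $\alpha\ge1/2$, use $\phi_u=\bar H^{-1/2}p_u$ and $t_{ui}=1$, and multiply each column by $\bar H^{1/2}$.
4. If $\alpha=1$, the matrix $A_0$ is public. Return $A_0^{-1}\hat g$.
5. Otherwise take the least $J$ with $\mu_J\ge n+\mu_0$ and set $v=0$. For $j=J-1,\dots,0$, replace $v$ by $\mathrm{Refine}(v,\hat g,\mu_j,1/9)$. Return $v$.

## V. Theoretic Analyses

### A. Privacy Analysis

*Theorem 4:* Algorithm 1 is $\varepsilon$-DP.

*Proof:* One row changes the vector of item counts by at most one in $\ell_\infty$, so Step 1 costs $\varepsilon/3$. Step 3 costs $\varepsilon/3$. Step 5 costs at most $\sum_{j\ge0}(C_1+81)\sigma/\mu_j=\varepsilon/3$. ■

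### B. Utility Analysis

The following results hold for all parameters in Section II-C.

*Theorem 5:* For every $n$, $P$ and $Y$, the expected excess loss of Algorithm 1, averaged over the items, is $O(\mathcal B)$.

*Proof:* See Appendix D. ■

*Theorem 6:* There are $n$, $P$ and a distribution over $Y$ under which every $\varepsilon$-DP mechanism has expected average excess loss $\Omega(\mathcal B)$.

*Proof:* See Appendix E. ■

The term in $(1-\alpha)^2$ comes from two kinds of users. Many positive users with short profiles pull the solution in one direction. A small group with long profiles resists this pull through the Hessian, with a strength that depends on its private labels. The group is too small to be identified, yet it moves the solution and thereby changes the loss of all the other users.

*Corollary 2:* $\mathcal R=\Theta(\mathcal B)$. Under entry-level DP, the minimax risk for any number of items has the order of (2) with $m=1$.

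*Proof:* Theorems 4–6 give the first claim. For the entry-level upper bound, run the one-item mechanism on each column. For the lower bound, draw the columns independently from the one-item distribution of Theorem 6, and condition on all columns but one. ■

## VI. Comparison with DPIMF

We compare guarantees and report no experiments. The privacy proof of [1] changes one entry, so Table I uses entry-level DP.

TABLE I: Order of $\varepsilon\times$ excess loss per item, for $c=1$, $\lambda\le1$ and $\varepsilon\le1$.

| Weight | Bound stated in [1, Thm. 5] | Minimax value |
|---|---|---|
| $\alpha=1$ | $d^{3/2}/\sqrt\lambda$ | $d$ |
| $1/2\le\alpha<1$ | $d^{3/2}/\sqrt\lambda+(1-\alpha)d^3/\lambda$ | $d+(1-\alpha)^2d/\lambda$ |
| $e^{-d}\le\alpha<1/2$ | $d^3/\lambda$ | $d\ln(1/\alpha)/\lambda$ |
| $0\le\alpha<e^{-d}$ | $d^3/\lambda$ | $d^2/\lambda$ |

*1) The effect of regularization:* At $\alpha=1$, the dependence on $\lambda$ can be removed. With the ML-10M parameters of [1] ($d=20$, $\lambda=0.07$) and $c=1$, their bound is about $1912/\varepsilon$. Theorem 1, applied to each column, gives $80/\varepsilon$. For any fixed $\alpha<1$, their factor $1/\lambda$ is unavoidable.

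*2) The effect of the weight:* In the range of Table I, a weight $\alpha\ge1/2$ has the same order of risk as $\alpha=1$ exactly when $1-\alpha=O(\sqrt\lambda)$. Small weights add only a logarithmic factor, capped at $d$. Each weight is judged by its own loss, so these statements do not compare ranking quality.

*3) The effect of the privacy unit:* Section II-B of [1] defines neighbors by a whole row. Under that definition, Theorem 6 forces an excess loss of $\Omega(m\min\{d,\kappa\}/\varepsilon)$ per item. The bounds of [1] do not involve $m$, so for large $m$ no mechanism can meet them while protecting whole rows.

## VII. Related Work

Private alternating least squares has been studied through noisy sufficient statistics [13], [14]. Neel [15] considers many regressions with shared features, including the case of private labels. These works use approximate or Rényi DP, and none determines the dependence on the weight of unobserved entries.

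General convex methods also apply to a single item. For $\kappa\ge1$, exponential sampling [16] gives $O(\kappa d/\varepsilon)$, which is the upper bound in the last row of Table I. The closest work is that of Ghazi et al. [3], who combine private vector queries with inexact gradient methods when only some features are sensitive. Applied directly here, their strongly convex bound gives $\tilde O((1+\kappa)^2/(\alpha\varepsilon))$ under approximate DP. Corollary 2 gives $O(\kappa\ln(e/\alpha)/\varepsilon)$ under pure DP. Our lower bound uses packing [12] and, like theirs, groups users into selection problems. Its new ingredient is the coupling of those groups through the Hessian.

For linear queries, Nikolov [17] obtained the optimal worst-case Euclidean error under pure DP. Chen, Sridharan and Steurer [18] recover it by sketching. Fitzsimons [19] obtains the square-root rate for maximum error by combining distance-penalized likelihoods with Maurey's method. Our scores use the same kind of penalty, and selecting a small sample privately goes back to [20]. For equal norms, Theorem 2 gives the known Euclidean square-root rate. What we need beyond it is the dependence on each atom's own norm, with no loss for the number of scales.

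## VIII. Conclusion

We determined, up to an absolute constant, the worst-case cost of one pure DP profile update with public user profiles and $\varepsilon\le1$. Algorithm 1 has large constants, and we know no efficient implementation of its sampling step. Attaining the same rate in polynomial time for all $\alpha$ remains open.

## Appendix

Two standard facts are used in the lower bound.

*Lemma 2:* For every $r\ge1$ there is a code $\mathcal C_r\subseteq\{0,1\}^r$ that contains zero, has minimum distance at least $r/4$, and has at least $\max\{2,e^{r/8}\}$ words.

*Proof:* Choose words greedily, starting from zero. By Hoeffding's inequality, each choice excludes at most $2^re^{-r/8}$ words. The size is thus an integer at least $e^{r/8}>1$. ■

*Lemma 3:* Suppose $N\ge2$ datasets pairwise differ in at most $T$ rows, where $\varepsilon T\le\ln N+2$. Any $\varepsilon$-DP rule misidentifies a uniformly chosen one with probability at least $1/16$.

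*Proof:* Let $s$ be the success probability. Group privacy gives $\Pr_j[\text{output }l]\ge e^{-\varepsilon T}\Pr_l[\text{output }l]$. Summing over $j\neq l$ and dividing by $N$ gives $1-s\ge(N-1)e^{-\varepsilon T}s\ge s/(2e^2)$. ■

### A. Proof of Theorem 2

*Privacy.* Replacing $x$ by $\tilde x$ changes $S_j$ by at most $\sum_{k:j_k\le j}\tau_{k,j+1}|x_k-\tilde x_k|$. The total cost per unit change in $x_k$ is therefore at most

$$\sum_{j\ge j_k}2\beta_j\tau_{k,j+1}\le8\eta\sum_{r\ge0}(3+2r)2^{-r}=80\eta=\varepsilon.$$

*One stage.* Abbreviate $S_j=S_j(x,z_j)$, so that $S_{j_{\min}-1}=0$. Condition on the stages before $j$. Let $x'$ attain the minimum defining $S_{j-1}$, with $x'_k=0$ for atoms inactive at stage $j-1$. Put $s_k=x_k-x'_k$.

For each atom active at stage $j$, let $\nu_k$ be the unbiased rounding of $t=s_k/\omega_{kj}$ to an adjacent integer. Its mean absolute value is $|t|$ and its variance is at most $|t|$. The normalizer of $\pi_{kj}$ is at most $1+4\theta_{kj}e^{-\ell_{kj}}$. Hence

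$$\mathrm{KL}(\nu_k\|\pi_{kj})\le\ell_{kj}|t|+4\theta_{kj}e^{-\ell_{kj}}+\big[\nu_k(\zeta_k\ne0)\ln(1/\theta_{kj})-\mathrm{Ent}(\nu_k)\big].$$

The bracket is nonpositive. This is clear if $\theta_{kj}=1$. Otherwise $|t|\le\theta_{kj}<1$, so $\nu_k(\zeta_k\ne0)=|t|$ and $\mathrm{Ent}(\nu_k)\ge|t|\ln(1/|t|)\ge|t|\ln(1/\theta_{kj})$.

Let $\nu$ and $\pi$ be the product distributions. Use $x$ itself as the candidate in (3). Independence and unbiasedness give

$$\mathbb E_\nu S_j\le\Big\|\sum_kx'_ka_k-z_{j-1}\Big\|^2+\sum_{k:j_k\le j}\omega_{kj}\|a_k\|^2|s_k|.$$

By the Gibbs variational principle, the distribution actually sampled minimizes $\mathbb ES_j+\mathrm{KL}(\cdot\|\pi)/\beta_j$. Its expected score is thus at most $\mathbb E_\nu S_j+\mathrm{KL}(\nu\|\pi)/\beta_j$. The parameters satisfy

$$\omega_{kj}\|a_k\|^2+\frac{\ell_{kj}}{\omega_{kj}\beta_j}\le\tau_{kj}.$$

For atoms active before stage $j$, the terms $\tau_{kj}|s_k|$ are already part of $S_{j-1}$. Therefore

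$$\mathbb ES_j\le S_{j-1}+\sum_{k:j_k=j}\tau_{kj}x_k+\sum_{k:j_k\le j}\frac{4\theta_{kj}e^{-\ell_{kj}}}{\beta_j}.$$

*Summation.* We have $\tau_{k,j_k}\le8\Lambda\|a_k\|^2/\eta$ and

$$\frac{\theta_{kj}e^{-\ell_{kj}}}{\beta_j}\le\frac{4\Lambda\|a_k\|^2}{\eta}\,e^{-\Lambda}\min\{B,1/\eta\}\,(4/e^2)^{j-j_k}.$$

Summing over $j$ bounds $\mathbb ES_J$ by the claimed expression. Finally, let $x'$ attain $S_J$. Cauchy–Schwarz and the choice of $J$ give $\|\sum_k(x_k-x'_k)a_k\|^2\le\sum_k\tau_{k,J+1}|x_k-x'_k|$. Thus $\|z_J-\sum_kx_ka_k\|^2\le2S_J$. ■

### B. Proof of Corollary 1

For a row $r\in\{0,1\}^m$, let $f_u(r)$ be the matrix with columns $r_it_{ui}\phi_u$. It has rank at most one. We write each nonzero $f_u(r)$ as a fixed convex combination of atoms, and let $x$ be the sum of the coefficient vectors of the actual rows. One row changes $x$ by at most two in $\ell_1$, so we apply Theorem 2 with budget $\varepsilon'/2$.

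*Case $\alpha\ge e^{-d}$.* Use each nonzero $f_u(r)$ as its own atom, with $B=1$ and $\Lambda=m+h$. Then

$$\sum_kx_k\|a_k\|^2=\sum_{u,i}y_{ui}t_{ui}^2\|\phi_u\|^2,\qquad e^{-\Lambda}\sum_k\|a_k\|^2\le\alpha\sum_{u,i}t_{ui}^2\|\phi_u\|^2.$$

Both $y_{ui}$ and $\alpha$ are at most $w_{ui}$, which proves the bound.

*Case $\alpha<e^{-d}$.* Here $h=d$. Take $1/2$-nets of the unit spheres of $\mathbb R^d$ and $\mathbb R^m$, of sizes at most $5^d$ and $5^m$. Their convex hulls contain the balls of radius $1/2$. So every rank-one matrix of norm at most $R/4$ is a convex combination of matrices $R\psi\psi'^T$, with $\psi,\psi'$ in the nets.

Let $R_s=2^{2-s}\Gamma$ for $s\ge0$. Represent each nonzero $f_u(r)$ at the scale with $R_s/8<\|f_u(r)\|_F\le R_s/4$. Only finitely many scales are used. With $B=n$ and $\Lambda=2(m+d)$,

$$\sum_kx_k\|a_k\|^2\le64\sum_{u,i}y_{ui}t_{ui}^2\|\phi_u\|^2,\qquad e^{-\Lambda}\sum_k\|a_k\|^2\le\sum_sR_s^2\le22\Gamma^2.$$

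Theorem 2 again gives the bound. ■

### C. Proofs of Lemma 1 and Theorem 3

*Lemma 1.* The private part of $A_{\mu,i}v_i$ is $(1-\alpha)\sum_uy_{ui}(p_u^Tv_i)p_u$. Apply Corollary 1 with $\phi_u=p_u$, $t_{ui}=(1-\alpha)p_u^Tv_i/(\hat W_i+\mu)^{1/2}$ and $\varepsilon'=\sigma/(\delta^2\mu)$, and then undo the scaling. If $\Gamma\ne0$, then $2(1-\alpha)\ge1$. Consequently

$$\mathbb E\|A_\mu^{-1}e\|_\mu^2\le\sum_i\frac{\mathbb E\|e_i\|^2}{\hat W_i+\mu}\le\sum_i\frac{(\sigma/\varepsilon')\,v_i^TG_iv_i+(\sigma/\varepsilon')^2\|v_i\|^2}{\hat W_i+\mu}\le\delta^2[v]_\mu^2.\quad■$$

*One refinement.* Write $\mathrm{rms}_\mu(v)=(\mathbb E\|v\|_\mu^2)^{1/2}$ and $v^*=A_\mu^{-1}b$. Suppose Theorem 3 holds at $\mu$, and let $\delta\le1/9$. The system passed to Solve by Refine has exact solution $v^*-v-A_\mu^{-1}e$. The output $v^+$ therefore satisfies

$$\mathrm{rms}_\mu(v^+-v^*)\le\tfrac18\mathrm{rms}_\mu(v-v^*)+\tfrac98\mathrm{rms}_\mu(A_\mu^{-1}e).$$

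Lemma 1 and $[v]_\mu\le[v^*]_\mu+\|v-v^*\|_\mu$ now give

$$\mathrm{rms}_\mu(v^+-v^*)\le\tfrac14\mathrm{rms}_\mu(v-v^*)+\tfrac98\delta[v^*]_\mu.\tag{4}$$

By conditioning, this also holds when $v$ is an earlier random output. In particular, $\lceil\log_4(2/\delta)\rceil$ refinements from zero give error at most $2\delta\|v^*\|_\mu$.

*Theorem 3.* Take $C_1=K^6$ and induct on the recursion depth. In the base case $\|A_0\|\le n(1+\kappa)\le\mu/8$, so $b/\mu$ has relative error at most $1/8$ and costs nothing.

Otherwise Solve makes $O(\sqrt K\ln^2K)$ calls to Refine, which is at most $K/2$ for large $K$. Each costs at most $(K^6+C_1)\sigma/(K\mu)$. The total is at most $C_1\sigma/\mu$.

For accuracy, measure all norms at $K\mu$. Let $T=(K-1)\mu A_{K\mu}^{-1}$ and $e^t=v^t-v^*$. The exact solution of the inner system is $v^*+Te^t$, and $0\preceq T\preceq(1-1/K)I$. Thus

$$e^{t+1}=2\rho Xe^t-\rho^2e^{t-1}+f^t,\qquad X=\frac{1+\rho^2}{2\rho}T,$$

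where $\mathrm{rms}(f^t)\le4K^{-3}(\|v^*\|+\mathrm{rms}(e^t))$.

Since $2\rho/(1+\rho^2)\ge1-(1-\rho)^2=1-1/K$, the spectrum of $X$ lies in $[0,1]$. Also, $X$ commutes with $A_{K\mu}$. The Chebyshev polynomials of the second kind therefore satisfy $\|U_t(X)\|\le t+1$. With $U_{-1}=0$, the recurrence has the solution

$$e^t=\rho^tU_t(X)e^0-\rho^{t+1}U_{t-1}(X)e^{-1}+\sum_{s<t}\rho^{t-1-s}U_{t-1-s}(X)f^s.$$

Using $e^0=e^{-1}=-v^*$ and $\sum_j(j+1)\rho^j=K$, we get

$$\mathrm{rms}(e^t)\le(2t+1)\rho^t\|v^*\|+K\max_{s<t}\mathrm{rms}(f^s).$$

We have $(2t+1)\rho^t\le2\sum_j\rho^j=2\sqrt K$. Induction on $t$ then gives

$$\mathrm{rms}(e^t)\le\big((2t+1)\rho^t+16K^{-3/2}\big)\|v^*\|\le3\sqrt K\|v^*\|.$$

At the last iterate $\rho^t\le K^{-2}$. Because $A_\mu\preceq A_{K\mu}\preceq KA_\mu$, the relative error in $\|\cdot\|_\mu$ is at most $(2t+1)K^{-3/2}+16/K$. This is $O((\ln K)/K)$, and so at most $1/8$ for large $K$. ■

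### D. Proof of Theorem 5

Write $A=A_{\mu_0}$, with blocks $A_i=G_i+D_iI$. Let $H$ be block diagonal with blocks $H_i$.

*The estimated counts.* Let $Z=\varepsilon\|\xi\|_\infty/m$ and $\chi=3+Z$. The variable $mZ/3$ has the Gamma distribution of shape $m$, so $\mathbb E\chi^3=O(1)$. We claim that

$$\min\{n,\|\xi\|_\infty\}\le(2+Z)D_i.$$

For $\alpha\ge1/2$ this follows from $D_i\ge n/2$, and otherwise from $D_i\ge\mu_0\ge m/\varepsilon$. We also have $|\hat W_i-W_i|\le(1-\alpha)\min\{n,\|\xi\|_\infty\}$ and $\mu_0\ge(1-\alpha)^2m/\varepsilon$. Hence $W_i\le\chi D_i$ and $(\hat W_i-W_i)^2\le Z(2+Z)\mu_0D_i$. It follows that

$$H\preceq\chi A,\qquad (W_i-D_i)^2/D_i\le2\chi^2\mu_0.\tag{5}$$

Condition on $\xi$ from now on. Note that $\bar\kappa\mu_0\lesssim\mathcal B$, since $\bar\kappa(1+\kappa)\le2\kappa$.

*The bias.* Since $A_i^{-1}g_i-q_i^*=(W_i-D_i)A_i^{-1}q_i^*$, (1) and (5) give

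$$\|A^{-1}g-q^*\|_A^2\le2\chi^2m\bar\kappa\mu_0\lesssim\chi^2m\mathcal B.\tag{6}$$

*The right-hand side.* If $\alpha<1/2$, Corollary 1 bounds $\mathbb E\sum_i\|\hat g_i-g_i\|^2/D_i$ by a constant times

$$\frac{(m+h)\kappa}{\varepsilon}\sum_i\frac{W_i+1/\varepsilon}{D_i}\lesssim\chi m\mathcal B.$$

If $\alpha\ge1/2$, then $\Gamma=0$, $h\le1$ and $A_i\succeq\bar H/2$, while $\sum_up_u^T\bar H^{-1}p_u\le\min\{d,\kappa\}$. In both cases,

$$\mathbb E\|\hat g-g\|_{A^{-1}}^2\lesssim\chi m\mathcal B.\tag{7}$$

*The solver.* Its error is zero if $\alpha=1$. Otherwise, condition also on $\hat g$ and define

$$v^{(j)}=A_{\mu_j}^{-1}\hat g,\qquad\Psi=\sum_i\|\hat g_i\|_{A_i^{-1}}^2/D_i.$$

Then $[v^{(j)}]_{\mu_j}^2\le\mu_j\Psi$. The identity $v^{(j)}-v^{(j+1)}=\mu_jA_{\mu_{j+1}}^{-1}v^{(j)}$ gives $\|v^{(j)}-v^{(j+1)}\|_{\mu_j}\le[v^{(j)}]_{\mu_j}$.

Let $E_j=\mathrm{rms}_{\mu_j}(v-v^{(j)})$ after step $j$. Initially $E_J^2\le(n+\mu_0)\Psi\le\mu_J\Psi$. By (4),

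$$E_j\le\tfrac14\big(E_{j+1}+\sqrt{\mu_j\Psi}\big)+\tfrac18\sqrt{\mu_j\Psi}.$$

Since $(\sqrt2+1)/4+1/8<1$, induction gives $E_0^2\le\mu_0\Psi$.

By (1) and (5), $\|g_i\|_{A_i^{-1}}^2\le\chi\|q_i^*\|_{H_i}^2\le\chi^2\bar\kappa D_i$. As $\mu_0\le D_i$,

$$E_0^2\le2\chi^2m\bar\kappa\mu_0+2\|\hat g-g\|_{A^{-1}}^2.\tag{8}$$

*Combining the bounds.* The total excess loss is

$$\|v-q^*\|_H^2\le3\chi\big(\|v-A^{-1}\hat g\|_A^2+\|\hat g-g\|_{A^{-1}}^2+\|A^{-1}g-q^*\|_A^2\big).$$

By (6)–(8), its expectation given $\xi$ is $O(\chi^3m\mathcal B)$. Averaging over $\xi$ and dividing by $m$ completes the proof. ■

### E. Proof of Theorem 6

It suffices to give a hard distribution for each term of (2).

*1) The term $m\min\{d,\kappa\}/\varepsilon$.* We may assume $\alpha\ge1/2$, since otherwise this term is at most $4(1-\alpha)^2\kappa m/\varepsilon$. Let $d'$ be the largest power of two not exceeding $d$, and put $\kappa'=c^2d'$ and $t=\lceil m/(8\varepsilon)\rceil$.

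Create $d'$ groups of $t$ users. The profile in group $j$ is $c$ times row $j$ of a Hadamard matrix of order $d'$, padded with zeros. All users in group $j$ have the same data row, drawn uniformly from $\mathcal C_m$ and independently across groups.

The $d'$ profile directions are eigenvectors of every $H_i$, with eigenvalues between $t(\kappa'+d')/2$ and $t(\kappa'+d')$. The coordinate of $q_i^*$ in direction $j$ is zero if group $j$ has label $0$ for item $i$. Otherwise it is at least $\gamma=\sqrt{\kappa'}/(\kappa'+d')$.

Decode each label by thresholding the output at $\gamma/2$. Each wrong label contributes at least $t\kappa'/(8(\kappa'+d'))$ to the total excess loss. Now fix $j$, condition on the other groups, and round the $m$ decoded labels to the nearest codeword. By Lemma 3 this fails with probability at least $1/16$, and a failure requires at least $m/8$ wrong labels. The expected average excess loss is therefore

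$$\gtrsim\frac{t\kappa'd'}{\kappa'+d'}\gtrsim\frac{m\min\{d,\kappa\}}\varepsilon.$$

*2) A construction with a private Hessian.* Fix an integer $t\ge1$ and distinct words $s_1,\dots,s_N\in\mathcal C_d$, where $N\ge2$ and $\alpha N\le2$. Group $j$ consists of $t$ users with profile $p_j=cs_j$. Add $k=\lceil32t(1+\kappa)\rceil$ *anchor* users with profile

$$a=-\theta\mathbf 1/\sqrt d,\qquad\theta=\min\{\sqrt\kappa,1/4\}.$$

All profiles lie in $[-c,c]^d$. An item has *type $j$* if its positive users are exactly the anchors and group $j$.

Every type has total weight $W=k+t+\alpha(N-1)t\in[k,2k]$. The Hessian of type $j$ is $M+(1-\alpha)tp_jp_j^T$, where

$$M=WI+kaa^T+\alpha t\sum_lp_lp_l^T.$$

The last two terms each have norm at most $k/16$, so $WI\preceq M\preceq\frac98WI$.

Let $q^{(j)}$ be the minimizer for type $j$, and put $r_j=1-(1-\alpha)p_j^Tq^{(j)}$. The normal equations give

$$Mq^{(j)}=ka+tr_jp_j,\qquad r_j=\frac{1-(1-\alpha)k\,p_j^TM^{-1}a}{1+(1-\alpha)t\,p_j^TM^{-1}p_j}.\tag{9}$$

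The denominator lies in $[1,2]$. If $s_j\ne0$, then $s_j$ has at least $d/4$ ones, so $\|p_j\|\ge\sqrt\kappa/2$ and $-p_j^Ta\ge\theta\|p_j\|/2$. Since $\|WM^{-1}-I\|\le1/8$,

$$-k\,p_j^TM^{-1}a\ge\frac kW\cdot\frac38\,\theta\|p_j\|\ge\frac3{32}\theta\sqrt\kappa.$$

Hence $r_j\ge r:=\frac12\big(1+\frac3{32}(1-\alpha)\theta\sqrt\kappa\big)$ whenever $s_j\ne0$. Considering $\kappa\le1/16$ and $\kappa>1/16$ separately shows that $r^2\gtrsim(1-\alpha)^2(1+\kappa)$.

For $j\ne l$, there are at least $d/4$ coordinates where exactly one of $p_j,p_l$ is nonzero. So $\|r_jp_j-r_lp_l\|^2\ge r^2\kappa/4$, and (9) yields

$$W\|q^{(j)}-q^{(l)}\|^2\gtrsim t^2r^2\kappa/k\gtrsim t(1-\alpha)^2\kappa.$$

Decode an item's type from its output by the nearest $q^{(j)}$. Every Hessian dominates $WI$, so a wrongly decoded item has excess loss $\Omega(t(1-\alpha)^2\kappa)$.

*3) The term $(1-\alpha)^2\kappa m/\varepsilon$.* Take $N=2$ and $t=\lceil m/(16\varepsilon)\rceil$. Assign the two types to the items according to a uniform word of $\mathcal C_m$. Any two of these datasets differ in at most $2t$ rows, and $2t\varepsilon\le\ln|\mathcal C_m|+2$. By Lemma 3 and nearest-codeword decoding, at least $m/8$ types are wrong with probability at least $1/16$. The expected average excess loss is $\Omega((1-\alpha)^2\kappa m/\varepsilon)$.

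*4) The term $(1-\alpha)^2\kappa h/\varepsilon$.* Assume $h>0$. Take $N=\lceil e^{h/8}\rceil$ and $t=\lceil h/(16\varepsilon)\rceil$. Then $2\le N\le|\mathcal C_d|$ and $\alpha N\le2\alpha e^h\le2$. Give all items the same uniformly random type. Any two of these datasets differ in $2t$ rows, and $2t\varepsilon\le\ln N+2$. By Lemma 3, each item is wrongly decoded with probability at least $1/16$. The expected average excess loss is $\Omega((1-\alpha)^2\kappa h/\varepsilon)$. ■

## References

[1] X. Ran, Q. Ye, X. Huang, J. Xu, and H. Hu, "Differentially private implicit matrix factorization."

[2] Y. Hu, Y. Koren, and C. Volinsky, "Collaborative filtering for implicit feedback datasets," in *ICDM*, 2008.

[3] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, "On convex optimization with semi-sensitive features," in *COLT*, 2024.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

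[5] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[6] H. Asi and J. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," in *NeurIPS*, 2020.

[7] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[8] G. Golub and M. Overton, "The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems," *Numer. Math.*, vol. 53, 1988.

[9] O. Axelsson and P. Vassilevski, "Algebraic multilevel preconditioning methods. I," *Numer. Math.*, vol. 56, 1989.

[10] D. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[11] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, vol. 7, 2016.

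[12] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *STOC*, 2010.

[13] S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, and L. Zhang, "Private alternating least squares: Practical private matrix completion with tighter rates," in *ICML*, 2021.

[14] W. Krichene, P. Jain, S. Song, M. Sundararajan, A. Thakurta, and L. Zhang, "Multi-task differential privacy under distribution skew," arXiv:2302.07975, 2023.

[15] S. Neel, "PRIMO: Private regression in multiple outcomes," *TMLR*, 2025.

[16] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *FOCS*, 2014.

[17] A. Nikolov, "Private query release via the Johnson–Lindenstrauss transform," in *SODA*, 2023.

[18] H. Chen, D. N. Sridharan, and D. Steurer, "Pure privacy for structured problems in polynomial time," arXiv:2612.34609, 2026.

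[19] J. Fitzsimons, "Pure-DP statistical query release at the conjectured square-root rate," arXiv:2607.20418, 2026.

[20] A. Blum, K. Ligett, and A. Roth, "A learning theory approach to noninteractive database privacy," *J. ACM*, vol. 60, 2013.
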